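# Enlarged Inclusion of Subdifferentials of Lipschitz Functions and Smoothness Along Generic Curves

Claude

*Autonomous unpublished manuscript*

*Abstract.* We characterize the locally Lipschitz functions $g$, on an open convex subset of a Banach space, for which $f-g$ is $\gamma$-Lipschitz whenever the Clarke subdifferential of $f$ is included in the $\gamma$-enlargement of that of $g$. If $\gamma>0$ and the norm is locally uniformly rotund, this happens exactly when, for each direction, $g$ is strictly differentiable in that direction at almost every point of a generic $C^1$ curve. In an arbitrary Banach space, the same condition is equivalent to the property holding for all equivalent norms. Among Lipschitz functions on the whole space, the condition also singles out those that can be added to every integrable Lipschitz function without destroying integrability.

## 1 Introduction

By a classical theorem of Rockafellar [13], two proper lower semicontinuous convex functions $f$ and $g$ on a Banach space $E$ differ by a constant as soon as

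$$\partial f(x)\subset\partial g(x)\quad\text{for all }x\in E.\tag{1.1}$$

Thibault and Zagrodny [14] found a quantitative form of this theorem. Let $X\subset E$ be open and convex, let $\mathbb B$ be the closed unit ball of $E^\star$, and let $\gamma\ge0$. Suppose that $f$ and $g$ are proper and lower semicontinuous on $X$, that $g$ is convex, and that

$$\partial f(x)\subset\partial g(x)+\gamma\mathbb B\quad\text{for all }x\in X.\tag{1.2}$$

Then

$$\operatorname{dom}f=\operatorname{dom}g\quad\text{and}\quad f-g\text{ is }\gamma\text{-Lipschitz on this set.}\tag{1.3}$$

Ngai, Luc and Théra [12] extended the result to approximate convex $g$. In [15], Thibault and Zagrodny extended it to the subdifferentially and directionally stable functions, and showed that this class is preserved by sums when the subdifferential sum rule holds. For the Clarke subdifferential $\partial^c$, the locally Lipschitz members of the class are the Clarke regular functions. Further classes, also defined by the behaviour of $g$ along line segments, appear in [16] and in the work of Lassonde [8, 9]. For $\gamma=0$, Borwein and Moors [2] treated the *essentially smooth* Lipschitz functions, which are strictly differentiable outside a Haar null set. Some restriction on $g$ is needed, because a generic nonexpansive function satisfies $\partial^cg\equiv\mathbb B$ (see [4, 5]).

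All these conditions are sufficient ones. They leave open which functions $g$ actually have the property, and whether the set of all such functions is closed under addition. We answer both questions for locally Lipschitz $g$. Say that $g$ has property $(P_\gamma)$ if $f-g$ is $\gamma$-Lipschitz for every locally Lipschitz $f$ satisfying (1.2) with $\partial=\partial^c$. Allowing $f$ to be merely lower semicontinuous makes no difference (Lemma 2.3). As in [2], functions with $(P_0)$ are called *integrable*. We say that $g$ is *smooth along generic curves* if, for each direction, it is strictly differentiable in that direction at almost every point of a Baire generic $C^1$ curve. Our main results are the following.

* If the norm is locally uniformly rotund and $\gamma>0$, then $(P_\gamma)$ is equivalent to smoothness along generic curves. In every Banach space, this smoothness is equivalent to $(P_\gamma)$ for all $\gamma$ and all equivalent norms (Theorem 4.1).
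* In a uniformly convex space, requiring (1.2) to imply (1.3) for all $\gamma$ gives the same class for the limiting subdifferential as for the Clarke subdifferential (Theorem 4.2).
* A Lipschitz function $g$ on $E$ is smooth along generic curves if and only if $g+k$ is integrable for every integrable Lipschitz function $k$ on $E$ (Theorem 5.1).

Thus, for Lipschitz functions, the two subjects of [15], enlargement and stability under sums, lead to one and the same class. This class is a vector lattice and an algebra, it is local, and it is invariant under $C^1$ diffeomorphisms. It contains functions on $\mathbb R^2$ whose subdifferential has nonempty interior at almost every point of every line. The exact constant in (1.3) matters: the characterization fails if $\gamma$ is replaced there by $(1+\varepsilon)\gamma$. We do not characterize general non-Lipschitz functions $g$, but Corollary 4.2 treats sums of an extended-real-valued approximate convex function and a locally Lipschitz function.

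Several ingredients come from earlier work. Describing the functions with $\partial^cf\subset T$ by line integrals of $T$ goes back to Borwein, Moors and Wang [4]. Sets that are null on generic curves are the $\Gamma_1$-null sets of Lindenstrauss, Preiss and Tišer [10]. The chain rule along *all* curves is studied in [1, 3], and Bolte and Pauwels [1] show that in $\mathbb R^n$ it forces strict differentiability almost everywhere. Proposition 3.1 below contains a counterpart for generic curves.

Section 2 contains preliminaries, and Section 3 studies the new class. The characterization is proved in Section 4 and the result on sums in Section 5.

## 2 Preliminaries

Throughout, $E\ne\{0\}$ is a real Banach space and $X$ is a nonempty open convex subset of $E$. Unless otherwise stated, $g\colon X\to\mathbb R$ is locally Lipschitz. Inclusions between set-valued mappings are understood pointwise on $X$.

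By a *cusco* we mean a locally bounded set-valued mapping $T$ from $X$ to $E^\star$, with nonempty convex weak-star compact values, whose support function $\sigma(x;v)=\max\{\langle x^\star,v\rangle:x^\star\in T(x)\}$ is upper semicontinuous. The Clarke subdifferential $\partial^cg$ is a cusco (see [6]), with support function

$$g^\circ(x;v)=\limsup_{y\to x,\ t\downarrow0}t^{-1}[g(y+tv)-g(y)].$$

Its width in the direction $v$ is

$$w_g(x;v):=g^\circ(x;v)+g^\circ(x;-v).$$

This is the support function of the cusco $\partial^cg-\partial^cg$, and it is a seminorm in $v$. The equality $w_g(x;v)=0$ means that $g$ is strictly differentiable at $x$ in the direction $v$.

A *path* is a continuous, piecewise $C^1$ mapping $c\colon[0,1]\to X$, and a *polygon* is a piecewise affine path. The length of $c$ is denoted by $\ell(c)$. The *defect* of $c$ is

$$D_g(c):=\int_0^1\big[g^\circ(c;c')-(g\circ c)'\big]\,dt=\int_0^1g^\circ(c;c')\,dt-g(c(1))+g(c(0)).$$

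The first integrand lies between $0$ and $w_g(c;c')$ almost everywhere. The defect is additive under concatenation and is unchanged by increasing reparametrizations. If $\check c(t)=c(1-t)$, then

$$D_g(c)+D_g(\check c)=\int_0^1w_g(c;c')\,dt.\tag{2.1}$$

The range of a path is compact, so it has a uniform neighborhood in $X$ on which $\partial^cg\subset L\mathbb B$ for some $L$. There we have $w_g(x;v)\le2L\|v\|$. The letter $L$ always denotes such a bound.

***Lemma 2.1*** *Let $\sigma$ be the support function of a cusco. Let paths $c_n$ converge uniformly to a path $c$, and let piecewise continuous mappings $v_n\colon[0,1]\to E$ converge in $L^1$ to a bounded piecewise continuous mapping $v$. Then*

$$\limsup_{n\to\infty}\int_0^1\sigma(c_n;v_n)\,dt\le\int_0^1\sigma(c;v)\,dt.$$

*In particular, $\limsup D_g(c_n)\le D_g(c)$ if also $c_n'\to c'$ in $L^1$.*

**Proof** For some constant $C$ and all large $n$ we have $\sigma(c_n;v_n)\le\sigma(c_n;v)+C\|v_n-v\|$ and $|\sigma(c_n;v)|\le C\|v\|$. Apply Fatou's lemma. ∎For $\gamma\ge0$ and $x,y\in X$, put

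$$d_\gamma(x,y):=\inf\{D_g(c)+\gamma\ell(c):c\text{ is a polygon in }X\text{ from }x\text{ to }y\}.$$

Clearly $d_\gamma$ satisfies the triangle inequality, $d_\gamma(x,x)=0$, and $d_\gamma(x,y)\ge\gamma\|x-y\|$. The next lemma is a version of the line integral construction of [4].

***Lemma 2.2*** *For each $x\in X$, the function $f=g+d_\gamma(x,\cdot)$ is locally Lipschitz and satisfies $\partial^cf\subset\partial^cg+\gamma\mathbb B$. Moreover, $g$ has $(P_\gamma)$ if and only if $d_\gamma(x,y)=\gamma\|x-y\|$ for all $x,y\in X$.*

**Proof** Appending a segment to a polygon gives

$$f(y+tv)-f(y)\le\int_0^tg^\circ(y+sv;v)\,ds+\gamma t\|v\|$$

whenever $t>0$ and $y,y+tv\in X$. Hence $f$ is locally Lipschitz and $f^\circ\le g^\circ+\gamma\|\cdot\|$, which is the asserted inclusion. If $g$ has $(P_\gamma)$, it follows that $d_\gamma(x,y)\le\gamma\|x-y\|$.

Conversely, let $f$ be any locally Lipschitz function satisfying the inclusion. Integration along polygons gives $(f-g)(y)-(f-g)(x)\le d_\gamma(x,y)$, which proves the other implication. ∎

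We use the term *presubdifferential* as in [15, §2]. Every presubdifferential $\partial$ is local, and has the following two properties for lower semicontinuous $f$.

* If $\partial f\subset C\mathbb B$ on an open ball that meets $\operatorname{dom}f$, then $f$ is finite and $C$-Lipschitz on that ball. This is the result of [14] with $g=0$.
* For distinct $a,b\in\operatorname{dom}f$, there are $x_n\to z\in[a,b[$ and $x_n^\star\in\partial f(x_n)$ such that $f(b)-f(a)\le\lim\langle x_n^\star,b-a\rangle$. This is Zagrodny's mean value theorem ([17], [15, Theorem 2.1]).

***Lemma 2.3*** *Let $\partial$ be a presubdifferential, and let $f\colon X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. If $\partial f\subset\partial^cg+\gamma\mathbb B$, then $f$ is finite and locally Lipschitz, and $\partial^cf\subset\partial^cg+\gamma\mathbb B$.*

**Proof** By the first property, on every open ball where $g$ is Lipschitz, $f$ is either Lipschitz or identically $+\infty$. Since $X$ is connected, $f$ is locally Lipschitz. The second property gives $f(b)-f(a)\le g^\circ(z;b-a)+\gamma\|b-a\|$ for some $z\in[a,b[$. The upper semicontinuity of $g^\circ$ then yields $f^\circ\le g^\circ+\gamma\|\cdot\|$. ∎

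## 3 Functions That Are Smooth Along Generic Curves

Let $\mathcal C(X)$ be the set of $C^1$ curves $c\colon[0,1]\to X$, with the distance given by the norm $\|c\|_\infty+\|c'\|_\infty$. It is an open subset of a Banach space, and hence a Baire space.

***Definition 3.1*** A locally Lipschitz function $g$ is *smooth along generic curves* on $X$, abbreviated *sgc*, if for each $v\in E$ the set

$$\{c\in\mathcal C(X):w_g(c(t);v)=0\text{ for almost every }t\}$$

is residual in $\mathcal C(X)$.

***Remark 3.1*** The definition does not depend on the choice of an equivalent norm. If $E$ is separable, countably many directions suffice. The definition then says that, for a generic curve $c$, the set $\partial^cg(c(t))$ is a singleton for almost every $t$. If also $X=E$, this means that $g$ is strictly differentiable outside a $\Gamma_1$-null set in the sense of [10].

An oriented segment $[x,y]\subset X$ is called *approximable* if there are polygons $c_n$ in $X$ from $x$ to $y$ such that

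$$D_g(c_n)\to0\quad\text{and}\quad\int_0^1\|c_n'(t)-(y-x)\|\,dt\to0.$$

A segment that can be cut into finitely many approximable segments is approximable.

***Proposition 3.1*** *The following are equivalent:*

(i) *$g$ is sgc on $X$;*

(ii) *the curves $c$ with $D_g(c)=0$ are dense in $\mathcal C(X)$;*

(iii) *every segment in $X$ is approximable.*

*When these conditions hold, the curves in* (ii) *form a residual set.*

**Proof** By Lemma 2.1, the sets $\{D_g<\varepsilon\}$ are open in $\mathcal C(X)$. So (ii) holds exactly when all these sets are dense, and in that case $\{D_g=0\}$ is residual.

(i) ⇒ (ii). Fix $c\in\mathcal C(X)$ and a small $\delta>0$. Choose a step function $v$ with $\|c'-v\|_\infty\le\delta$. Since $v$ takes finitely many values, (i) gives a curve $\tilde c$ within distance $\delta$ of $c$ such that $w_g(\tilde c(t);v(t))=0$ almost everywhere. Then

$$D_g(\tilde c)\le\int_0^1w_g(\tilde c;\tilde c')\,dt\le4L\delta.$$

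(ii) ⇒ (i). Reversal of curves is a homeomorphism of $\mathcal C(X)$. By (2.1), the set $\mathcal R$ of curves satisfying $w_g(c;c')=0$ almost everywhere is therefore residual. Fix $v\in E$ and put $J(c)=\int_0^1w_g(c;v)\,dt$. This functional is upper semicontinuous, so it is enough to approximate each $c\in\mathcal R$ by curves on which $J$ is arbitrarily small.

Let $r>0$. For large $n$, choose $c_n\in\mathcal R$ within distance $1/n$ of the curve

$$t\mapsto c(t)+rn^{-1}\sin(nt)\,v.$$

Then $c_n\to c$ uniformly, and $\|r\cos(nt)v-c_n'+c'\|\le1/n$. Since $w_g$ is a seminorm in its second variable and $w_g(c_n;c_n')=0$ almost everywhere, we obtain

$$r\int_0^1|\cos(nt)|\,w_g(c_n;v)\,dt\le\int_0^1w_g(c_n;c')\,dt+\frac{2L}{n}.$$

The right side tends to $0$ by Lemma 2.1, because $c\in\mathcal R$. The functions $w_g(c_n;v)$ are uniformly bounded, and the measure of $\{t\in[0,1]:|\cos(nt)|<\theta\}$ tends to $0$ with $\theta$, uniformly in $n$. Hence $J(c_n)\to0$. The distance from $c_n$ to $c$ has upper limit at most $r\|v\|$, and $r$ was arbitrary.

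(ii) ⇒ (iii). Take curves of zero defect that converge in $\mathcal C(X)$ to $t\mapsto x+t(y-x)$. By Lemma 2.1, they can be replaced by fine inscribed polygons whose defects tend to $0$. Join the endpoints of these polygons to $x$ and $y$ by segments, traversed in times tending to $0$. The lengths of the added segments tend to $0$, and so do their defects.

(iii) ⇒ (ii). Here we must pass from approximation of derivatives in $L^1$ to uniform approximation. Fix $c\in\mathcal C(X)$ and $\varepsilon>0$. Let $r>0$ be so small that the closed $3r$-neighborhood of the range of $c$ lies in $X$ and admits a bound $L$. Choose a polygon $p$ with $p(0)=c(0)$ and $\|p'-c'\|_\infty\le r$.

Let $0<\eta<r$. Applying (iii) to each edge of $p$, we get a polygon $p+\varphi$ such that

$$\varphi(0)=0,\qquad\int_0^1\|\varphi'\|\,dt<\eta,\qquad D_g(p+\varphi)<\eta.$$

Put $m(t)=\int_0^t\|\varphi'\|-rt$ and

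$$G=\{t\in[0,1]:m(s)\le m(t)\text{ for all }s\in[t,1]\}.$$

Since $m$ is piecewise affine, $G$ is a finite union of closed intervals and points, and it contains $1$. By F. Riesz's rising sun lemma, each component of $[0,1]\setminus G$, with endpoints $a<b$, satisfies $m(a)\le m(b)$. That is, $r(b-a)\le\int_a^b\|\varphi'\|$. So $[0,1]\setminus G$ has measure at most $\eta/r$.

By the definition of $G$, the mapping $\varphi$ is $r$-Lipschitz on $G$. Let $\psi$ agree with $\varphi$ on $G$, be constant on $[0,\min G]$, and be affine on the closures of the other gaps. Then $\psi$ is $r$-Lipschitz and $\|\psi\|_\infty\le\eta$. The polygon $q=p+\psi$ satisfies $\|q'-c'\|_\infty\le2r$ and agrees with $p+\varphi$ on $G$. As the integrand defining the defect is nonnegative,

$$D_g(q)\le\eta+2L(\|c'\|_\infty+2r)\,\eta/r.$$

This is less than $\varepsilon$ if $\eta$ is small enough.

Finally, approximate $q'-c'$ in $L^1$ by continuous mappings $u_n$ with $\|u_n\|_\infty\le2r$. The curves $t\mapsto q(0)+\int_0^t(c'+u_n)$ belong to $\mathcal C(X)$ and lie within distance $5r$ of $c$. By Lemma 2.1, their defects are eventually less than $\varepsilon$. ∎

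We turn to the stability of the class. A locally Lipschitz function $\phi\colon\mathbb R^m\to\mathbb R$ is called *path differentiable* if $w_\phi(a;a')=0$ almost everywhere for every Lipschitz curve $a$ (see [1, 3]). Clarke regular functions, in particular convex functions and $C^1$ functions, have this property. Indeed, for them $\phi^\circ(a;\pm a')=\pm(\phi\circ a)'$ wherever both derivatives exist.

***Proposition 3.2*** (a) *A function is sgc on $X$ if and only if it is sgc on some open convex neighborhood of each point of $X$.*

(b) *If $g_1,\dots,g_m$ are sgc and $\phi$ is path differentiable, then $\phi(g_1,\dots,g_m)$ is sgc. In particular, the sgc functions form a vector lattice and an algebra.*

(c) *If $g$ is sgc on $X$ and $\Phi$ is a $C^1$ diffeomorphism from an open convex set $X'$ onto $X$, then $g\circ\Phi$ is sgc on $X'$.*

(d) *If the functions $g_n$ are sgc and the Lipschitz constants of $g-g_n$ tend to $0$, then $g$ is sgc.*

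**Proof** (a) If $U\subset X$ is open and convex, then $\mathcal C(U)$ is open in $\mathcal C(X)$. This gives one implication. The other follows from Proposition 3.1(iii) by subdividing segments.

(b) Write $F=(g_1,\dots,g_m)$. For a generic curve $c$, almost every $t$, and every $x_i^\star\in\partial^cg_i(c(t))$, we have $\langle x_i^\star,c'(t)\rangle=(g_i\circ c)'(t)$. By [6, Theorem 2.3.9], the set $\partial^c(\phi\circ F)(x)$ lies in the weak-star closed convex hull of the sums $\sum\alpha_ix_i^\star$, where $\alpha\in\partial^c\phi(F(x))$ and $x_i^\star\in\partial^cg_i(x)$. Therefore

$$w_{\phi\circ F}(c;c')\le w_\phi\big(F\circ c;(F\circ c)'\big)=0\quad\text{almost everywhere.}$$

(c) The mapping $c\mapsto\Phi\circ c$ is a homeomorphism from $\mathcal C(X')$ onto $\mathcal C(X)$. The chain rule [6, Theorem 2.3.10] gives $D_{g\circ\Phi}(c)\le D_g(\Phi\circ c)$.

(d) If $g-g_n$ is $\varepsilon_n$-Lipschitz, then $w_g(x;v)\le w_{g_n}(x;v)+2\varepsilon_n\|v\|$. It remains to intersect countably many residual sets. ∎

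Every locally Lipschitz Clarke regular function is sgc, since all curves have zero defect for it. Every essentially smooth function on a separable space is also sgc. To see this, take a test measure for the exceptional Haar null set, supported in a small ball about $0$. By Fubini's theorem, almost every translate of a given curve spends zero time in that set.

The class is much larger than these examples suggest. To show this we use a standard construction in Euclidean space.

***Lemma 3.1*** *For every nonempty closed nowhere dense set $F\subset\mathbb R^n$, there is a $1$-Lipschitz function $g_F\colon\mathbb R^n\to[0,1]$ that is $C^1$ outside $F$ and satisfies $\partial^cg_F=\mathbb B$ on $F$.*

**Proof** Choose a set $Z$, disjoint from $F$, whose set of accumulation points is $F$. Choose pairwise disjoint closed balls with centers $z\in Z$ and radii $0<r_z\le\min\{1,\operatorname{dist}(z,F)/2\}$. They form a locally finite family in $\mathbb R^n\setminus F$. Let $\beta\ge0$ be a radial $C^1$ function supported in the unit ball, with $\max\|\nabla\beta\|=1$. Put

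$$g_F(x)=\sup_{z\in Z}r_z\,\beta\big((x-z)/r_z\big).$$

This function is $1$-Lipschitz and is $C^1$ outside $F$. Every unit vector occurs as a gradient in each of the balls, and every neighborhood of a point of $F$ contains one of them. ∎

***Proposition 3.3*** *For $n\ge2$, there is a Lipschitz sgc function on $\mathbb R^n$ whose Clarke subdifferential has nonempty interior at almost every point of every line.*

**Proof** Let $(c_j)_{j\ge1}$ be a dense sequence in $\mathcal C(\mathbb R^n)$ consisting of polynomial curves, none of which is contained in a line. The range of $c_j$ meets each line in a finite set. Hence, for every $k\ge1$, it has an open neighborhood $U_{j,k}$ that meets each line in length less than $2^{-j-k}$. Otherwise, taking shrinking neighborhoods and a convergent subsequence of lines, we would find a line meeting the range in positive length.

The set $F_k=\mathbb R^n\setminus\bigcup_jU_{j,k}$ is closed and nowhere dense, and the curves that miss it form a dense open set. So a generic curve misses $N=\bigcup_kF_k$. On the other hand, $N$ contains almost every point of every line.

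Put $g=\sum_k4^{-k}g_{F_k}$. Outside $N$ we have $w_g=0$, so $g$ is sgc. If $x\in N$ and $k$ is the first index with $x\in F_k$, then

$$w_g(x;v)\ge2\Big(4^{-k}-\sum_{j>k}4^{-j}\Big)\|v\|>0\quad\text{for all }v\ne0.$$

Thus $\partial^cg(x)$ has nonempty interior. ∎

Closed sets of positive measure that can be avoided by almost shortest curves also appear in the work of Kalmykov, Kovalev and Rajala [7] on metric removability.

## 4 Characterization of the $\gamma$-Inclusion Property

A unit vector $e$ is *strongly exposed* if there is $\tau\in E^\star$, with $\|\tau\|=\tau(e)=1$, such that $\|u_n\|\le1$ and $\tau(u_n)\to1$ imply $u_n\to e$. The norm is *locally uniformly rotund* (LUR) if, for each unit vector $e$, the conditions $\|u_n\|\le1$ and $\|e+u_n\|\to2$ imply $u_n\to e$. For such a norm, every unit vector is strongly exposed. Hilbert norms and the norms of $L^p$, $1<p<\infty$, are LUR.

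In any Banach space, given $e\ne0$, we can choose $\tau\in E^\star$ with $\tau(e)=1$ and put

$$Pv=v-\tau(v)e,\qquad\|v\|_e=|\tau(v)|+\|Pv\|.\tag{4.1}$$

This is an equivalent norm for which $e$ is a strongly exposed unit vector.

***Lemma 4.1*** *Let $x,y\in X$ be distinct and let $\gamma>0$. If $(y-x)/\|y-x\|$ is strongly exposed and $d_\gamma(x,y)=\gamma\|y-x\|$, then $[x,y]$ is approximable.*

**Proof** There are polygons $c_n$ from $x$ to $y$ with $D_g(c_n)\to0$ and $\ell(c_n)\to\|y-x\|$. Parametrize them with constant speed and put $u_n=c_n'/\ell(c_n)$. If $\tau$ strongly exposes $(y-x)/\|y-x\|$, then

$$\int_0^1\big(1-\tau(u_n)\big)\,dt=1-\frac{\|y-x\|}{\ell(c_n)}\to0.$$

The integrand is nonnegative. Hence $u_n$ converges to $(y-x)/\|y-x\|$ in measure and, being bounded, in $L^1$. ∎

***Theorem 4.1*** *For a locally Lipschitz function $g\colon X\to\mathbb R$, the following are equivalent:*

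(a) *$g$ is sgc on $X$;*

(b) *for every cusco $T$ and every locally Lipschitz function $f$ on $X$,*

$$\partial^cf\subset\partial^cg+T\quad\text{implies}\quad\partial^c(f-g)\subset T;$$

(c) *$g$ has $(P_\gamma)$ for every $\gamma\ge0$ and every equivalent norm.*

*If the norm of $E$ is LUR, these conditions are also equivalent to:*

(d) *$g$ has $(P_\gamma)$, for the given norm, for some $\gamma>0$.*

**Proof** (a) ⇒ (b). Let $\sigma$ be the support function of $T$ and put $h=f-g$. We have $f^\circ\le g^\circ+\sigma$. Hence every curve $c$ with $D_g(c)=0$ satisfies

$$h(c(1))-h(c(0))\le\int_0^1\sigma(c;c')\,dt.$$

Such curves are dense by Proposition 3.1, so Lemma 2.1 extends the inequality to all of $\mathcal C(X)$. Applying it to short segments and using the upper semicontinuity of $\sigma$, we get $h^\circ\le\sigma$.

(b) ⇒ (c). Take for $T$ the dual ball of radius $\gamma$ of the norm in question. Then $f-g$ is $\gamma$-Lipschitz for that norm, since $X$ is convex.

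(c) ⇒ (a). Let $x,y\in X$ be distinct, and use the norm (4.1) with $e=y-x$. By Lemmas 2.2 and 4.1, the segment $[x,y]$ is approximable. Approximability does not depend on the equivalent norm, so Proposition 3.1 applies.

It is clear that (c) implies (d). If the norm is LUR and (d) holds, the preceding argument works with the given norm for every segment, and yields (a). ∎

By Lemma 2.3, an sgc function $g$ therefore satisfies (1.3) whenever $f$ is proper and lower semicontinuous and $\partial f\subset\partial^cg+\gamma\mathbb B$ for some presubdifferential $\partial$. The theorem also shows that the enlarged inclusion property restricts the structure of $\partial^cg$.

***Corollary 4.1*** *Suppose that the norm is LUR and $\gamma>0$. The locally Lipschitz functions with $(P_\gamma)$ form a class independent of $\gamma$, which has all the stability properties of Proposition 3.2. For each of them, $\partial^cg$ is a minimal cusco.*

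**Proof** Only minimality remains to be checked. Let $T\subset\partial^cg$ be a cusco. Then $\{0\}\subset\partial^c(-g)+T$. Condition (b), applied to the sgc function $-g$ with $f=0$, gives $\partial^cg\subset T$. ∎

Neither the assumption on the norm in (d) nor the exact constant in $(P_\gamma)$ can be dropped.

***Example 4.1*** Give $\mathbb R^2$ a norm whose unit ball is a polygon with vertices $\pm v_1,\dots,\pm v_m$. Choose a vector $e$ parallel to none of the $v_i$, and linear forms $\nu_i$ with $\nu_i(v_i)=0$ and $\nu_i(e)=1$. Let $C\subset[0,1]$ be compact and nowhere dense, with measure greater than $1-1/m$. Put

$$F=\{x:\nu_i(x)\in C\text{ for }i=1,\dots,m\},$$

and let $g=g_F$ be given by Lemma 3.1.

If $c$ is close enough in $\mathcal C(\mathbb R^2)$ to $t\mapsto te$, then each set $\{t:\nu_i(c(t))\notin C\}$ has measure less than $1/m$. So $c$ spends positive time in $F$, and $g$ is not sgc.

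However, a segment parallel to $v_i$ has arbitrarily close translates that miss $F$, and these have zero defect. Thus $d_\gamma(x,y)=\gamma\|x-y\|$ when $y-x$ is parallel to some $v_i$. Every vector is a sum of two such vectors whose norms add up to its norm. By the triangle inequality and Lemma 2.2, $g$ has $(P_\gamma)$ for the polygonal norm for all $\gamma$.

Now take the polygonal norm between the Euclidean norm and $1+\varepsilon$ times the Euclidean norm. In the Euclidean plane, $\partial^cf\subset\partial^cg+\gamma\mathbb B$ then always implies that $f-g$ is $(1+\varepsilon)\gamma$-Lipschitz. Yet, by Theorem 4.1, $(P_\gamma)$ fails there for every $\gamma>0$.

To treat other subdifferentials, we need to know that a failure of $(P_\gamma)$ can be localized, and that its size does not shrink as $\gamma$ grows.

***Lemma 4.2*** *Suppose that the norm is LUR and that $g$ is not sgc on $X$. Let $\gamma_0>0$. Then there are $\delta>0$ and a closed ball $B\subset X$, on a neighborhood of which $g$ is Lipschitz, with the following property. For every $\gamma\ge\gamma_0$, there is a locally Lipschitz function $f$ such that $f=g$ outside $B$ and $\partial^cf\subset\partial^cg+\gamma\mathbb B$, but $f-g$ is not $(\gamma+\delta)$-Lipschitz.*

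**Proof** Some segment is not approximable. By subdividing it, we find a segment $[x,y]$ that is not approximable and whose length $\rho$ is so small that the ball of center $x$ and radius $3\rho$ lies in $X$ and $g$ is Lipschitz on it. By Lemma 4.1, there is $\kappa\in\,]0,\gamma_0\rho]$ with $d_{\gamma_0}(x,y)\ge\gamma_0\rho+\kappa$. Every polygon from $x$ to $y$ has length at least $\rho$, so

$$d_\gamma(x,y)\ge\gamma\rho+\kappa\quad\text{for all }\gamma\ge\gamma_0.$$

Put

$$f=\min\{g+d_\gamma(x,\cdot)-\gamma\rho-\kappa,\ g\}.$$

Both functions in the minimum satisfy the required inclusion. Since $\partial^cg+\gamma\mathbb B$ has convex values, so does $f$ (see [6, Proposition 2.3.12]). Outside the closed ball $B$ of center $x$ and radius $2\rho$, we have $d_\gamma(x,\cdot)\ge2\gamma\rho\ge\gamma\rho+\kappa$, and hence $f=g$. Finally,

$$(f-g)(y)-(f-g)(x)=\gamma\rho+\kappa,$$

so we may take $\delta=\kappa/(2\rho)$. ∎

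The next theorem applies to the limiting subdifferential, whose closed convex hull is the Clarke subdifferential for locally Lipschitz functions on a reflexive space (see [11]). Its proof rests on the fact that a large enlargement of a bounded set is almost convex.

***Theorem 4.2*** *Let $E$ be uniformly convex. Let $\partial$ be a presubdifferential such that $\overline{\operatorname{co}}\,\partial f(x)=\partial^cf(x)$ for all locally Lipschitz $f$ and all $x$. For a locally Lipschitz function $g\colon X\to\mathbb R$, the following are equivalent:*

(a) *$g$ is sgc on $X$;*

(b) *(1.2) implies (1.3) for every $\gamma\ge0$ and every proper lower semicontinuous $f$;*

(c) *there are arbitrarily large $\gamma$ for which (1.2) implies (1.3) for every locally Lipschitz $f$.*

**Proof** Lemma 2.3 and Theorem 4.1 show that (a) implies (b), and (b) clearly implies (c).

We claim that, given $L,\delta>0$, all sufficiently large $\gamma$ satisfy

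$$\overline{\operatorname{co}}\,K+\gamma\mathbb B\subset K+(\gamma+\delta)\mathbb B\quad\text{for every nonempty }K\subset L\mathbb B.\tag{4.2}$$

Let $p\in\overline{\operatorname{co}}\,K$ and $\|b\|\le\gamma$. If $\|b\|\le\gamma-2L$, then $\|p+b-q\|\le\gamma$ for every $q\in K$. Otherwise, choose a unit vector $v\in E$ with $\langle b,v\rangle=\|b\|$, and then $q\in K$ with $\langle p-q,v\rangle\le\delta/2$. Since $E$ is uniformly convex, the norm of $E^\star$ is uniformly Fréchet differentiable on its unit sphere. As $\|p-q\|\le2L$ and $\|b\|>\gamma-2L$, it follows that

$$\|b+p-q\|\le\|b\|+\langle p-q,v\rangle+\delta/2\le\gamma+\delta$$

once $\gamma$ exceeds a number depending only on $E$, $L$ and $\delta$. This proves (4.2).

Suppose now that $g$ is not sgc. Take $B$ and $\delta$ from Lemma 4.2 with $\gamma_0=1$, and let $L$ bound $\partial^cg$ on $B$. For large $\gamma$, the function $f$ of that lemma satisfies, by (4.2),

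$$\partial f(z)\subset\overline{\operatorname{co}}\,\partial g(z)+\gamma\mathbb B\subset\partial g(z)+(\gamma+\delta)\mathbb B\quad\text{for }z\in B.$$

For $z\notin B$ we have $\partial f(z)=\partial g(z)$ by locality. But $f-g$ is not $(\gamma+\delta)$-Lipschitz. So the implication in (c) fails for every sufficiently large value of the parameter. ∎

***Remark 4.1*** Some assumption on $\partial$ is needed. For the Fréchet subdifferential on $\mathbb R^n$, Lemma 2.3 and Rademacher's theorem show that (b) holds for every locally Lipschitz $g$.

It is shown in [15] that (1.2) implies (1.3) for the sum of an approximate convex function and a locally Lipschitz regular function. When the domain has interior points, we can identify all the admissible Lipschitz summands.

***Corollary 4.2*** *Suppose that the norm is LUR, that $\gamma>0$, and that $\partial=\partial^c$. Let $g_1\colon X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and approximate convex at each point of its domain. Assume that this domain is convex and has nonempty interior $\Omega$. Let $g_2\colon X\to\mathbb R$ be locally Lipschitz, and put $g=g_1+g_2$. Then (1.2) implies (1.3) for every proper lower semicontinuous $f$ if and only if $g_2$ is sgc on $\Omega$.*

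**Proof** On $\Omega$, the function $g_1$ is locally Lipschitz and Clarke regular (see [12]). So $g$ is sgc on $\Omega$ exactly when $g_2$ is. If they are not sgc, apply Lemma 4.2 on $\Omega$ and extend the resulting function by $g$. This gives a function $f$ satisfying (1.2) but not (1.3).

Conversely, suppose that $g$ is sgc on $\Omega$ and that $f$ satisfies (1.2). Let $U\subset X$ be an open ball on which $g_2$ is $L$-Lipschitz. By the sum rule [6, Theorem 2.9.8],

$$\partial^cf\subset\partial^cg_1+(L+\gamma)\mathbb B\quad\text{on }U.$$

The implication from (1.2) to (1.3) holds for $g_1$ by [15, Proposition 3.5 and Theorem 4.1]. Hence, if $U$ meets $\operatorname{dom}f$, then $U\cap\operatorname{dom}f=U\cap\operatorname{dom}g_1$ and $f-g_1$ is Lipschitz on this set. Since $\operatorname{dom}g_1$ is connected, $\operatorname{dom}f=\operatorname{dom}g$, and $f-g$ is continuous on this set. By Lemma 2.3 and Theorem 4.1, $f-g$ is $\gamma$-Lipschitz on $\Omega$, which is dense in $\operatorname{dom}g$. This gives (1.3). ∎

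## 5 Sums of Integrable Functions

We now describe the sgc functions without any reference to enlargements. We need a uniformly small function with maximal subdifferential. The following lemma is in the line of [4, 5], and we include a proof valid in every Banach space.

***Lemma 5.1*** *Let $H$ be a Banach space and let $M,\eta>0$. There is an $M$-Lipschitz function $s\colon H\to[-\eta,\eta]$ such that $s^\circ(z;v)=M\|v\|$ for all $z,v\in H$.*

**Proof** We may assume that $H\ne\{0\}$ and $M=1$. Consider the complete metric space of $1$-Lipschitz functions $H\to[-\eta,\eta]$, with the uniform distance. Let $Z_n$ be a maximal $1/n$-separated subset of $H$. Let $G_n$ consist of the functions $s$ for which there are $r\in\,]0,1/n[$ and $\theta>1-1/n$ such that

$$s(z+ru)-s(z)\ge\theta r\quad\text{for all }z\in Z_n\text{ and all unit vectors }u.$$

This set is open. To see that it is dense, take any $s$ in the space, $\lambda\in\,]0,1[$, and $\delta=(1-\lambda)\min\{\eta,1/(2n)\}$. Put

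$$\tilde s(y)=\min\Big\{\lambda s(y),\ \inf_{z\in Z_n}\big(\lambda s(z)-\delta+\|y-z\|\big)\Big\}.$$

Then $\tilde s$ is $1$-Lipschitz and $\lambda s-\delta\le\tilde s\le\lambda s$. So $\tilde s$ belongs to the space and tends to $s$ as $\lambda\uparrow1$.

Let $z\in Z_n$ and $\|y-z\|\le\delta/2$. The term of the infimum indexed by $z$ is at most $\lambda s(y)$, and all the other terms are at least $\lambda s(y)$. Hence $\tilde s(y)=\tilde s(z)+\|y-z\|$, and $\tilde s\in G_n$. By Baire's theorem $\bigcap_nG_n$ is nonempty, and each of its members has the required property. ∎

***Theorem 5.1*** (a) *If $g$ is sgc on $X$ and $k$ is locally Lipschitz and integrable on $X$, then $g+k$ is integrable on $X$.*

(b) *If $g\colon E\to\mathbb R$ is Lipschitz and is not sgc, then there is an integrable Lipschitz function $k\colon E\to\mathbb R$ such that $g+k$ is not integrable.*

**Proof** (a) If $\partial^cf\subset\partial^c(g+k)$, then $\partial^cf\subset\partial^cg+\partial^ck$. Theorem 4.1(b) gives $\partial^c(f-g)\subset\partial^ck$, so $f-g-k$ is constant.

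(b) We construct $k$ so that every path of small defect leaving a given point must follow a segment that is not approximable for $g$. Let $L$ be a Lipschitz constant of $g$. After a translation, we may assume that some segment $[0,e]$ is not approximable. Take $\tau$, $P$ and $\|\cdot\|_e$ as in (4.1), and put $H=\ker\tau$. Call a polygon $c$ an *exit polygon* if $c(0)=0$ and $\tau(c(t))<1=\tau(c(1))$ for all $t<1$.

*Step 1. There is $\kappa>0$ such that*

$$D_g(c)+\ell(Pc)\ge\kappa\quad\text{for every exit polygon }c.\tag{5.1}$$

Let $c$ be an exit polygon and put $\lambda=\ell(Pc)$. The set where $\tau\circ c$ is smaller than its running maximum is a finite union of open intervals, and $\tau\circ c$ has equal values at the two ends of each. On each of these intervals replace $c$ by its chord, which is parallel to $H$. Then append the segment $[c(1),e]$, which is also parallel to $H$.

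We obtain a polygon $\tilde c$ from $0$ to $e$ along which $\tau$ is nondecreasing. The inserted segments have total length at most $2\lambda$, so $D_g(\tilde c)\le D_g(c)+4L\lambda$. The length of $\tilde c$ for $\|\cdot\|_e$ is at most $1+2\lambda$. Computing $d_1$ with this norm, we get

$$d_1(0,e)-1\le D_g(c)+(4L+2)\lambda.$$

The left side is positive by Lemma 4.1, and (5.1) follows.

*Step 2. Construction of $k$.* Apply Lemma 5.1 on $H$, with the norm induced by $E$, taking $M=2L+1$ and $\eta=\kappa/4$. Let $\chi\colon\mathbb R\to[0,1]$ be a $C^1$ function equal to $1$ on $]-\infty,1]$ and to $0$ on $[2,+\infty[$. Define the Lipschitz function

$$k(x)=\chi(\tau(x))\,s(Px).\tag{5.2}$$

At every point, $k^\circ(x;\pm e)=\pm\chi'(\tau(x))s(Px)$. So all segments parallel to $e$ have zero defect for $k$. The same is true of segments in $\{\tau>2\}$, where $k$ vanishes. Any two points of $E$ are joined by three such segments, so $k$ is integrable by Lemma 2.2.

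*Step 3. If $\tau(x)<1$, then*

$$(g+k)^\circ(x;v)\ge g^\circ(x;v)+\|Pv\|\quad\text{for all }v\in E.\tag{5.3}$$

Write $v=a+b$, with $a=\tau(v)e$ and $b=Pv$, and fix $\varepsilon>0$. Choose $y$ arbitrarily close to $x$ and $t>0$ arbitrarily small such that

$$g(y+ta)-g(y)>t\big(g^\circ(x;a)-\varepsilon\big).$$

For this fixed $t$, the inequality persists when $y$ is replaced by a sufficiently close point $y'$. Since $s^\circ(Py;b)=M\|b\|$, we can choose such a point $y'\in y+H$, and a step $\theta=t/N$ with $N$ a positive integer, so that

$$s(Py'+\theta b)-s(Py')>\theta(M\|b\|-\varepsilon).$$

Steps of the form $t/N$ suffice because $s$ is Lipschitz and the ratio of consecutive steps tends to $1$.

Divide $[y',y'+ta]$ into $N$ equal parts. The initial point $z$ of one of them satisfies

$$g(z+\theta a)-g(z)>\theta\big(g^\circ(x;a)-\varepsilon\big).$$

Moreover, $Pz=Py'$, and $k=s\circ P$ near $x$. Therefore

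$$\theta^{-1}\big[(g+k)(z+\theta v)-(g+k)(z)\big]\ge g^\circ(x;a)+(M-L)\|b\|-2\varepsilon.$$

As $g^\circ(x;a)\ge g^\circ(x;v)-L\|b\|$ and $M=2L+1$, this proves (5.3).

*Step 4. Conclusion.* Let $c$ be any polygon from $0$ to $e$, and let $c_1$ be its part up to the first point where $\tau=1$. After reparametrization, $c_1$ is an exit polygon. By (5.3), (5.1) and the bound $|k|\le\kappa/4$,

$$D_{g+k}(c)\ge D_{g+k}(c_1)\ge D_g(c_1)+\ell(Pc_1)-\kappa/2\ge\kappa/2.$$

Lemma 2.2, with $\gamma=0$, shows that $g+k$ is not integrable. ∎

When $\dim E\ge2$, a function of the form (5.2) is integrable but not sgc, since $w_k(x;v)=2M\|v\|$ for $v\in H$ and $\tau(x)<1$. So, for an LUR norm, $(P_0)$ does not imply $(P_\gamma)$ for any $\gamma>0$. Applying Theorem 5.1(b) to this function shows that the integrable Lipschitz functions on $E$ are not closed under addition. The Lipschitz sgc functions form the largest set of Lipschitz functions whose addition leaves that family invariant.
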